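# Sensitivity-Free Gradients for Global Inversion of Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihoods of ODE inverse problems often have many local optima. For ODEs that are linear in their parameters, Kersting et al. (2020) obtain a cheap gradient estimator from a Gaussian ODE filter by dropping a sensitivity term. We ask whether this term should be restored, and show that restoring it can be exponentially costly. If the full state is densely observed, gradient descent with the estimator fits the true trajectory from every starting point, provided that $LT$ is below a sharp threshold. Here $T$ is the horizon and $L$ is the Lipschitz constant of the *true* vector field alone. The threshold is $2$ for the uncertainty-unaware likelihood and $j_0^2/2\approx2.89$ when the filter variance dominates, where $j_0$ is the first Bessel zero. For the best variance with dynamic range $D$, it is $2+\frac12\ln D$. Finally, we construct systems on which the estimator recovers the parameter in a dimension-free number of solves, while every method based on the forward map and its exact derivatives needs exponentially many.

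## 1. Introduction

The parameters of an ordinary differential equation (ODE) are usually inferred by comparing simulated trajectories with data. Even for a harmonic oscillator, the resulting likelihood is multimodal. Exact gradients speed up the search for a nearby mode, but need not lead to the right one.

Kersting et al. (2020) proposed an inexact gradient. They write the mean of a Gaussian ODE filter as $m_\theta=x_0+J\theta$ and differentiate as if the matrix $J$ did not depend on $\theta$. Their Theorem 1 shows that the true Jacobian is $J+KS$, with a kernel prefactor $K$ and a sensitivity term $S$. They treat $KS$ as an error, bound it, and suggest estimating it in future work.

We ask the opposite question: **what is gained by leaving $KS$ out?** The answer is that $J$ carries global information. It can be a poor tangent of the forward map at $\theta$, but it is a good *secant* between $\theta$ and the unknown true parameter. Its quality as a secant is governed by the true dynamics, however sensitive the trial dynamics may be.

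**Contributions** There are three main results.

*First*, the gradient estimator is globally aligned with the parameter error (Theorem 1). We determine the exact threshold for this property and the variance that maximizes it (Theorem 2).

*Second*, gradient descent with the estimator converges globally at dimension-free rates (Theorem 3). This holds for the discrete filter and noisy data.

*Third*, no method that sees only the forward map and its exact derivatives has a comparable guarantee. The gap is exponential in the number of parameters (Theorem 4).

The secant idea goes back to pseudo-linear regression in adaptive control; see Section 7. To our knowledge, the thresholds, the rates and the separation are new.

## 2. Problem Setting

Consider the ODE
$$\dot x(t)=f(x(t),\theta),\qquad x(0)=x_0\in\mathbb R^d,\qquad t\in[0,T],$$
with $\theta$ in a compact convex set $\Theta\subset\mathbb R^n$ of diameter $\rho$. We keep the structural assumption of Kersting et al. (2020).

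**Assumption 1.** $f(x,\theta)=F(x)\theta$ for a continuously differentiable $F:\mathbb R^d\to\mathbb R^{d\times n}$.

The true parameter $\theta^*\in\Theta$ has vector field $f^*=F\theta^*$ and solution $x^*$. The data are
$$z_i=x^*(t_i)+\varepsilon_i,\qquad t_i=i\Delta,\qquad \Delta=T/M,\qquad i=1,\dots,M,$$
with independent $\varepsilon_i\sim\mathcal N(0,\sigma^2I_d)$. We write $|\cdot|$ for the Euclidean norm and its operator norm.

## 3. Gradient Estimates by Gaussian ODE Filtering

We use the filter with once-integrated Brownian motion prior, measurement variance $R=0$, and a step size $h$ that divides $\Delta$.

### 3.1 The Filtering Mean

The predictive mean $m_\theta^-$ and the filtering mean $m_\theta$ both start at $x_0$. With $y(t)=F(m^-_\theta(t))\theta$, they obey (Schober et al., 2019)
$$m_\theta^-(t+h)=m_\theta(t)+h\,y(t),\qquad m_\theta(t+h)=m_\theta(t)+\tfrac h2\big(y(t)+y(t+h)\big).$$
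Let $\mathcal T_t[g]$ be the trapezoidal sum of $g$ over $[0,t]$ with step $h$. Then
$$m_\theta(t)=x_0+J_\theta(t)\,\theta,\qquad J_\theta(t):=\mathcal T_t[F(m_\theta^-)].\tag{1}$$
This $J_\theta$ is the Jacobian estimator. In the notation of Kersting et al. (2020), $J_\theta(t_i)=(KY)_i+t_iF(x_0)$. The last summand is the integrated prior mean of $\dot x$. Their printed formula omits it, but the identity $m_\theta=x_0+J\theta$ requires it, as a constant $F$ shows.

### 3.2 The Filtering Covariance

The filter variance is $P(t)=\sigma_{\rm dif}^2h^2t/12$, where $\sigma_{\rm dif}$ is the diffusion scale. The uncertainty-aware likelihood gives the datum at time $t$ the variance $p(t)=\sigma^2+P(t)$.

More generally, a *profile* is a continuous nondecreasing function $p$ on $[0,T]$ that is positive on $(0,T]$. The filter produces affine profiles. Their extremes are constant $p$ (the uncertainty-unaware likelihood) and $p(t)\propto t$ (the regime $P\gg\sigma^2$). Set
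$$w_i=\frac{p(T)}{M\,p(t_i)},\qquad \langle u,v\rangle=\sum_{i=1}^Mw_i\,u(t_i)^\top v(t_i),\qquad\|u\|^2=\langle u,u\rangle .$$
Since $w_i\ge 1/M$, the quantity $\|u\|^2$ dominates the mean square of $u$ over the data times. Up to a common factor and an additive constant, the negative log-likelihood and its gradient estimator are
$$E(\theta)=\tfrac12\|m_\theta-z\|^2,\qquad \hat\nabla E(\theta)=\sum_{i=1}^M w_i\,J_\theta(t_i)^\top\big(m_\theta(t_i)-z_i\big).$$

### 3.3 Decomposition of the Residual

Let $r_\theta=m_\theta-m_{\theta^*}$. Applying (1) at $\theta$ and at $\theta^*$ gives the exact identity
$$J_\theta(t)(\theta-\theta^*)=r_\theta(t)-\mathcal T_t\big[f^*(m_\theta^-)-f^*(m_{\theta^*}^-)\big].\tag{2}$$
The last term is the secant error of $J_\theta$, and the only vector field in it is $f^*$.

## 4. Global Alignment of the Gradient Estimator

**Assumption 2.** There is a set containing the true trajectory and all predictive means $m_\theta^-(t)$, $\theta\in\Theta$, on which $|F|\le B$ and $f^*$ is $L$-Lipschitz.

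No bound on the derivatives of any other field $F\theta$ is assumed. Define
$$\nu_M=\max_{a\in\mathbb R^M\setminus\{0\}}\frac{\Delta\sum_{j<i}w_ia_ia_j}{\sum_iw_ia_i^2},\qquad \gamma=1-L\nu_M,\qquad \beta=B\Big(\sum_iw_it_i^2\Big)^{1/2}.$$
The gaps between the data and the errors in the data enter through
$$\kappa=L\Delta e^{LT},\qquad \zeta=B\Delta\sum_{j=1}^M\Big|\sum_{i\ge j}w_i\big(z_i-m_{\theta^*}(t_i)\big)\Big| .$$

**Theorem 1.** *Under Assumptions 1 and 2, for all data $z$ and all $\theta\in\Theta$,*
$$(\theta-\theta^*)^\top\hat\nabla E(\theta)\ \ge\ \gamma\|r_\theta\|^2-\big(\kappa\beta\|r_\theta\|+\zeta\big)|\theta-\theta^*|,\tag{3}$$
*and $|\hat\nabla E(\theta)|\le\beta\|r_\theta\|+\zeta$. For an affine profile and data as in Section 2, we have $BT/\sqrt3\le\beta\le BT$ and*
$$(\mathbb E\zeta^2)^{1/2}\le BT\Big(\sigma\sqrt{8d/M}+\max_i|m_{\theta^*}(t_i)-x^*(t_i)|\Big).\tag{4}$$

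*Proof.* See Supplement B. ∎

The maximum in (4) is $O(h)$ by Lemma 6, so both error terms in (3) vanish as the data become dense. If $\gamma$ stays positive, a short step along $-\hat\nabla E$ therefore brings every badly fitting parameter closer to $\theta^*$. This includes every such local minimum of $E$.

The sign of $\gamma$ is decided by the following *threshold* $\Lambda(p)$:
$$\Lambda(p)=\frac T{\nu},\qquad \nu=\sup_{0\neq\varphi\in L^2(dt/p)}\frac{\int_0^T\frac{\varphi(t)}{p(t)}\int_0^t\varphi(s)\,ds\,dt}{\int_0^T\frac{\varphi(t)^2}{p(t)}\,dt}.$$
Let $j_0\approx2.4048$ be the first positive zero of the Bessel function $\mathcal J_0$.

**Theorem 2.** *For a fixed profile $p$, we have $\gamma\ge1-LT/2$, and $\gamma\to1-LT/\Lambda(p)$ as $M\to\infty$. Moreover:*

*(a) $\Lambda(p)=2$ for constant $p$, and $\Lambda(p)=j_0^2/2$ for $p(t)\propto t$. The thresholds of all affine profiles lie between these values.*

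*(b) Among profiles with $p(T)\le D\,p(0)$, where $D\geq 1$, the largest threshold is $\Lambda_D=2+\frac12\ln D$. It is attained by*
$$p(t)=\min\big\{D,\max\{1,e^{2(\Lambda_Dt/T-1)}\}\big\}.$$

*(c) The threshold is sharp. If $LT>\Lambda(p)$, there is a smooth system with $d=n=2$ and $L$-Lipschitz $f^*$ for which the following holds for noise-free data and all large $M$. On $\Theta$, the function $E$ is a strictly convex quadratic with minimizer $\theta^*$. Yet projected gradient descent with $\hat\nabla E$ converges to a maximizer of $E$, for every constant step size and every start other than $\theta^*$.*

*Proof.* See Supplement C. ∎

The filter variance was introduced to prevent overconfidence. By (a), it also extends the horizon of global alignment by up to about 45%.

**Example.** Take the oscillator $\dot x=\theta(-x_2,x_1)^\top$ with $|x_0|=1$ and constant $p$. In the limit of dense noise-free data,
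$$E(\theta)=1-\frac{\sin((\theta-\theta^*)T)}{(\theta-\theta^*)T},$$
which has infinitely many local minima on $\mathbb R$. In the same limit, (3) gives
$$(\theta-\theta^*)\hat\nabla E(\theta)\ge(2-|\theta^*|T)\,E(\theta).$$
If $|\theta^*|T<2$, the estimator thus has the sign of $\theta-\theta^*$ at every trial frequency.

## 5. Global Convergence of Gradient Descent

### 5.1 Algorithm

We analyse the gradient descent of Kersting et al. (2020), with a Euclidean projection $\Pi_\Theta$ onto $\Theta$:
$$\theta^{k+1}=\Pi_\Theta\big(\theta^k-\alpha\hat\nabla E(\theta^k)\big),\qquad\alpha=\frac{\gamma}{4\beta^2}.\tag{5}$$

**Theorem 3.** *Let Assumptions 1 and 2 hold with $\gamma>0$. Let the data $z$ and the start $\theta^0\in\Theta$ be arbitrary.*

*(a) For all $k\ge1$,*
$$\frac1k\sum_{l=0}^{k-1}\|r_{\theta^l}\|^2\le\frac{\beta^2\rho^2}{\gamma^2}\Big(\frac4k+2\kappa^2\Big)+\frac{2\rho\zeta}\gamma+\frac{\zeta^2}{2\beta^2}.$$

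*(b) Suppose that the parameter is identifiable in the sense that $\|r_\theta\|\ge\mu|\theta-\theta^*|$ on $\Theta$, for some $0<\mu\le\beta$. If $\kappa\beta\le\gamma\mu/2$, then*
$$|\theta^k-\theta^*|^2\le\Big(1-\frac{\gamma^2\mu^2}{16\beta^2}\Big)^k\rho^2+\frac{18\,\zeta^2}{\gamma^2\mu^4}.$$

*Proof.* See Supplement D. ∎

### 5.2 Computational Cost

An iteration needs one forward solve and no derivatives of $F$. For an affine profile, (4) and Lemma 6 bound the expected right-hand side in (a) by
$$C\Big(\frac1k+\frac1M+\sigma\sqrt{\frac dM}+\frac{\sigma^2d}M\Big).$$
The constant $C$ depends only on $\gamma$, $B$, $L$, $T$ and $\max_\Theta|\theta|$. In case (b), $O(\beta^2\gamma^{-2}\mu^{-2}\log M)$ solves give a root-mean-square parameter error of $O(\sigma\sqrt{d/M}+1/M)$. Neither bound involves $n$ or an upper bound on the sensitivity of the trial trajectories.

### 5.3 Choice of Variance and Horizon

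Long horizons can be handled in two ways. One is to change the profile. By Theorem 2(b), a horizon with $LT\geq 2$ can be brought below the threshold exactly when the standard deviation may grow by a factor larger than $e^{LT-2}$.

The other is to restart, as in multiple shooting. Cut $[0,T]$ at data times into $W$ equal windows shorter than $2/L$. Start each window from a fixed state estimate with error at most $\iota$, and let Assumption 2 cover these solves. Stack the $W$ states and scale them by $W^{-1/2}$. This yields a system on one window with the same $B$, $L$ and $\sigma^2d$.

Theorems 1 and 3 apply to the stacked system, since their proofs do not use that $x_0$ is exact. The maximum in (4) becomes $O(h+\iota)$ by Lemma 6, and $T$ and $M$ now refer to a single window. With restarts, the guarantees therefore cover arbitrarily long records, including chaotic ones.

## 6. Comparison with Exact Derivatives

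Could a well-designed method do as well with the exact Jacobian $J+KS$? A *forward-map method with $Q$ queries* is any randomized procedure that sees the data and proceeds as follows.

1. It adaptively chooses parameters $\theta\in\mathbb R^n$. For each, it receives the exact solution $x_\theta$ and the filtering mean $m_\theta$, with their $\theta$-derivatives of all orders.
2. It then chooses one batch of states, at which it receives $F$ and all its derivatives.
3. It returns an estimate $\hat\theta$, having chosen at most $Q$ parameters and states in total.

Step 1 covers random search, approximate Bayesian computation, and all optimizers and samplers that use exact derivatives of $E$. Step 2 adds two-stage gradient matching, which evaluates $F$ along a smoothed version of the data.

**Theorem 4.** *There is a universal constant $C$ with the following property. Let $T=1$, let $p$ be affine, and let $q\in\mathbb N$ and $\sigma>0$ satisfy $\eta:=\sigma\sqrt{q/M}\le1$. Then there are a set $\Theta$ of diameter $\sqrt8$ and a family of smooth systems, one for each $\theta^*\in\Theta$, with $n=2q+1$, $d=3q+2$, $B=8$ and $L=0$, such that:*

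*(a) For every system in the family and every start, the iteration (5) satisfies*
$$\mathbb E|\theta^k-\theta^*|^2\le8e^{-k/C}+C\eta^2.$$

*(b) If $\theta^*$ is uniform on $\Theta$, every forward-map method with $Q$ queries satisfies*
$$\mathbb P\big(|\hat\theta-\theta^*|\le\tfrac12\big)\le\sqrt{Q+1}\;e^{-q/5},$$
*even if it knows the family.*

*Proof.* See Supplement E. ∎

For small fixed $\eta$, the estimator reaches error $O(\eta)$ in $O(\log(1/\eta))$ solves in every dimension. With exact derivatives, even error $1/2$ takes $e^{\Omega(n)}$ solves.

The reason is that the forward map reveals only the product $F(x)\theta$ along a trial trajectory, whereas $J$ integrates the whole matrix $F(x)$. Kersting et al. (2020) argued that an ODE should not be treated as a black box. Theorem 4 proves a strong form of this claim, since it holds even against a differentiable black box.

## 7. Related and Future Work

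**Probabilistic numerical methods** Theorem 2 of Kersting et al. (2020) bounds $KS$ by a multiple of the true sensitivity plus $h$. That bound does not vanish with $h$ and does not imply convergence of an optimizer. Tronarp et al. (2022) and Beck et al. (2024) differentiate a filter likelihood exactly and mitigate local optima through the diffusion scale. Their evidence for global convergence is empirical.

**Pseudo-linear regression** Ignoring the dependence of regressors on the parameter is classical in system identification. Landau (1976) and Ljung (1977) proved convergence of such recursions for linear systems, under a positive-real condition on the true system. Landau et al. (2001) give passivity-based results for nonlinear plants. Identity (2) is a finite-horizon version of the error equation in this literature, and $\gamma>0$ plays the role of positive realness. We add the exact range of this condition for nonlinear Lipschitz fields, finite-sample rates for the filter, and a lower bound against exact derivatives.

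**Inexact gradients** Ouala et al. (2023) replace the flow Jacobian by the identity and show consistency as the rollout time tends to zero. Shen et al. (2026) prove convergence of stop-gradient training of flow maps in function space. Kakade et al. (2011) obtain global guarantees for generalized linear models by dropping the derivative of the link. The passage from an inequality like (3) to convergence is standard. Hardt et al. (2018) use it for exact gradients of linear systems.

**Gradient matching** Under Assumption 1, matching on smoothed data is a convex problem and can be $\sqrt M$-consistent (Dattner and Klaassen, 2015). Its control of the simulated trajectory involves the Lipschitz constant of the *fitted* field (Farenga and Manzoni, 2026). Theorem 3 involves only that of the true field. By Theorem 4, one round of matching cannot give the same guarantee.

**Lower bounds** Bandeira et al. (2023) prove exponential hitting times for local MCMC methods in nonlinear regression. Our bound allows arbitrary query points and uses the hidden-bump technique of Nemirovski and Yudin (1983). The new step is to realize the bump in an ODE that the inexact gradient solves quickly.

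### Future Work

Our results need the full state to be observed on a fine grid. The benchmarks of Kersting et al. (2020) have $LT$ far above the threshold, so we do not explain their success without restarts. Global guarantees for the Newton and sampling variants also remain open. Theorem 4 does not restrict other methods that evaluate $F$ adaptively, such as collocation.

## 8. Concluding Remarks

The Jacobian estimator of Gaussian ODE filtering is an approximate secant to the true parameter. Below a sharp threshold, this makes gradient descent globally convergent, whatever the local minima of the likelihood. Restoring the sensitivity term can destroy this property and raise the number of solves from dimension-free to exponential.

## A. Preliminary Lemmas

Define $\mathcal T_0^-[g]=0$ and $\mathcal T^-_{t+h}[g]=\mathcal T_t[g]+hg(t)$. Then $m_\theta^-(t)=x_0+\mathcal T_t^-[F(m_\theta^-)\theta]$. The next two lemmas are standard stability estimates, which we prove in the form needed.

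**Lemma 5.** *If $|\delta(t)|\le b+L|\mathcal T_t^-[\delta]|$ at all grid points, then $|\delta(t)|\le be^{Lt}$.*

*Proof.* The case $L=0$ is trivial. The rule $\mathcal T_t^-$ has nonnegative weights and uses only grid points before $t$. By induction, it suffices to show that $1+L\mathcal T^-_{t+h}[e^{L\cdot}]\le e^{L(t+h)}$.

Put $u=Lh$ and $c=\frac u2\coth\frac u2\in[1,1+u^2/12]$. Summing a geometric series gives $L\mathcal T_t[e^{L\cdot}]=c(e^{Lt}-1)$. Hence
$$1+L\mathcal T^-_{t+h}[e^{L\cdot}]=1+c(e^{Lt}-1)+ue^{Lt}\le(c+u)e^{Lt}\le e^{Lt+u}.\qquad∎$$

**Lemma 6.** *Let $\dot x=g(x)$ with $|\dot x|\le V$ on $[0,T]$. Run the filter for $g$ from a point within $\iota$ of $x(0)$. If $g$ is $L$-Lipschitz on a set containing the trajectory and the predictive means, then at all grid points*
$$|m(t)-x(t)|\le(\iota+LVTh)(1+LTe^{LT}).$$

*Proof.* The function $\dot x$ is $LV$-Lipschitz. So $\mathcal T_t[\dot x]$ and $\mathcal T_t^-[\dot x]$ are both within $LVTh$ of $x(t)-x(0)$. With $b=\iota+LVTh$ and $\delta=g(m^-)-\dot x$, this gives
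$$|m^-(t)-x(t)|\le b+|\mathcal T_t^-[\delta]|,\qquad|m(t)-x(t)|\le b+|\mathcal T_t[\delta]|.$$
The first inequality and Lemma 5 yield $|\delta|\le Lbe^{LT}$. Insert this into the second. ∎

For $g=f^*$, Assumption 2 allows $V=B|\theta^*|$.

## B. Proof of Theorem 1

### B.1 Bound on the Secant Error

Write $\vartheta=\theta-\theta^*$, $r=r_\theta$ and $r^-=m_\theta^--m_{\theta^*}^-$. Set
$$\delta=F(m_\theta^-)\vartheta+f^*(m_\theta^-)-f^*(m^-_{\theta^*}).$$
Then $r(t)=\mathcal T_t[\delta]$, $r^-(t)=\mathcal T_t^-[\delta]$ and $|\delta|\le B|\vartheta|+L|r^-|$. Lemma 5 gives $|\delta|\le\bar\delta:=B|\vartheta|e^{LT}$.

Let $s\in[t_j,t_{j+1}]$ be a grid point, where $t_0=0$. We claim that $|r^-(s)-r(t_j)|\le\Delta\bar\delta$.

- For $s>t_j$, the difference is a combination of values of $\delta$ with nonnegative weights of total $s-t_j$.
- For $s=t_j>0$, it equals $\frac h2(\delta(s-h)-\delta(s))$.
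- For $s=0$, it vanishes.

This proves the claim. Now split the trapezoidal sum in (2) over the data intervals. Since $r(0)=0$ and $L\Delta\bar\delta=\kappa B|\vartheta|$,
$$|J_\theta(t_i)\vartheta-r(t_i)|\le L\Delta\sum_{1\le j<i}|r(t_j)|+\kappa Bt_i|\vartheta|.$$
Multiply by $w_i|r(t_i)|$ and sum over $i$. The definition of $\nu_M$ and the Cauchy–Schwarz inequality give
$$\langle J_\theta\vartheta,r\rangle\ge\gamma\|r\|^2-\kappa\beta|\vartheta|\,\|r\|.\tag{6}$$

### B.2 Bound on the Data Error

Let $\xi_i=z_i-m_{\theta^*}(t_i)$. Summation by parts gives
$$\hat\nabla E(\theta)=\sum_iw_iJ_\theta(t_i)^\top r(t_i)-\sum_j\big(J_\theta(t_j)-J_\theta(t_{j-1})\big)^\top\sum_{i\ge j}w_i\xi_i .$$
Each increment of $J_\theta$ has norm at most $B\Delta$. So the first term has norm at most $\beta\|r\|$, and the second at most $\zeta$. Together with (6), this proves (3) and the bound on $|\hat\nabla E|$.

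For affine $p$, we have $p(T)\,i/M\le p(t_i)\le p(T)$, and hence $1/M\le w_i\le1/i$. This gives $T^2/3\le\sum_i w_it_i^2\le T^2$, which bounds $\beta$.

Finally, split $\xi_i$ into $\varepsilon_i$ and the solver error. By Minkowski's inequality and $\sum_{i\ge j}i^{-2}\le2/j$, the noise contributes at most
$$B\Delta\,\sigma\sqrt d\sum_{j=1}^M\sqrt{2/j}\le BT\sigma\sqrt{8d/M}$$
to $(\mathbb E\zeta^2)^{1/2}$. The solver error contributes at most its maximum times $B\Delta\sum_iiw_i\le BT$. This proves (4). ∎

## C. Proof of Theorem 2

### C.1 Reduction to an Eigenvalue Problem

Substitute $\varphi=\sqrt p\,g$ in the definition of $\nu$ and symmetrize. This shows that $2\nu$ is the largest eigenvalue of the operator on $L^2(0,T)$ with kernel
$$G(s,t)=\sqrt{\frac{p(\min\{s,t\})}{p(\max\{s,t\})}} .$$
Likewise, $2\nu_M$ is the largest eigenvalue of a step kernel. It equals $G(t_i,t_j)$ on $(t_{i-1},t_i]\times(t_{j-1},t_j]$ for $i\ne j$, and zero for $i=j$.

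All these kernels take values in $[0,1]$, so $\nu_M\le T/2$. By dominated convergence, the step kernels tend to $G$ in $L^2((0,T)^2)$. The operators therefore converge in norm, and $\nu_M\to\nu$. This proves the claims on $\gamma$.

Below we use two facts about symmetric nonnegative kernels. The largest eigenvalue is monotone in the kernel. By the Schur test, an eigenvalue with a positive eigenfunction is the largest one.

### C.2 Proof of (a)

For constant $p$, we have $G\equiv1$ and $2\nu=T$.

For $p(t)=t$, the kernel is that of a weighted Wiener process, whose Bessel spectrum is classical (Deheuvels and Martynov, 2003). We check the top eigenvalue directly. Let $c=j_0^2/(4T)$ and
$$\varphi(t)=\int_0^t\mathcal J_0(2\sqrt{cs})\,ds=\sum_{k\ge0}\frac{(-c)^kt^{k+1}}{k!\,(k+1)!}.$$
Then $\varphi>0$ on $(0,T]$, $\varphi'(T)=0$ and $t\varphi''=-c\varphi$. Consequently,
$$\int_0^t\varphi(s)\,ds+t\int_t^T\frac{\varphi(s)}s\,ds=\frac{\varphi(t)-t\varphi'(t)}c+\frac{t\varphi'(t)}c=\frac{\varphi(t)}c.$$
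Thus $\varphi(t)/\sqrt t$ is a positive eigenfunction of $G$ with eigenvalue $1/c$. Hence $\Lambda=2cT=j_0^2/2$. The kernel of any affine profile lies pointwise between these two kernels.

### C.3 Proof of (b)

Let $\ell=\frac12\ln D$ and $u(t)=\frac12\ln(p(t)/p(0))\in[0,\ell]$, so that $G(s,t)=e^{-|u(s)-u(t)|}$. Let $\pi$ be the law of $u(t)$ for uniform $t\in[0,T]$. The form
$$[\pi_1,\pi_2]=\iint e^{-|u-v|}\,d\pi_1(u)\,d\pi_2(v)$$
is positive semidefinite. A constant test function gives $2\nu\ge T[\pi,\pi]$.

Consider $\omega=\frac12(\delta_0+\delta_\ell+\mathrm{Leb}_{[0,\ell]})$, the weight measure of an interval from the theory of magnitude (Willerton, 2014). Direct integration gives $\int e^{-|u-v|}\,d\omega(v)=1$ for all $u\in[0,\ell]$. By Cauchy–Schwarz,
$$1=[\pi,\omega]^2\le[\pi,\pi]\,[\omega,\omega]=[\pi,\pi]\,(1+\ell/2).$$
Hence $\Lambda(p)\le2+\ell$.

For the stated profile, $\pi=\omega/(1+\ell/2)$. The constant function is then an eigenfunction with eigenvalue $T/(1+\ell/2)$, so equality holds.

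### C.4 Proof of (c)

We have $L\nu>1$, and $C_c^\infty(0,T)$ is dense in $L^2(dt/p)$. So there is a $\varphi\in C_c^\infty(0,T)$ with
$$I:=\int_0^T\frac{\varphi(t)}{p(t)}\Big(\varphi(t)-L\int_0^t\varphi(s)\,ds\Big)dt<0.$$
Take $x=(\tau,u)$, $x_0=0$, $\Theta=\{1\}\times[-1,1]$, $\theta^*=(1,0)$ and
$$\dot\tau=\theta_1,\qquad\dot u=\theta_1Lu+\theta_2\,(\varphi'-L\varphi)(\tau).$$
The true field $(1,Lu)$ is $L$-Lipschitz, and the noise-free data are $z_i=(t_i,0)$.

On $\Theta$, linearity gives $m_\theta(t)=(t,\theta_2\varphi_h(t))$, where $\varphi_h$ is the filter output for $\theta_2=1$. The field for $\theta_2=1$ is globally Lipschitz and has the solution $(t,\varphi(t))$. So $\varphi_h\to\varphi$ uniformly on the grid by Lemma 6. Also, $\varphi_h$ vanishes on a fixed neighbourhood of $0$, outside which $1/p$ is bounded.

It follows that $E(\theta)=\frac12\theta_2^2\|\varphi_h\|^2$, with $\|\varphi_h\|>0$ for large $M$. The second component of $\hat\nabla E(\theta)$ is $c_M\theta_2$, where convergence of Riemann sums gives
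$$c_M=\big\langle\mathcal T[\varphi'-L\varphi],\varphi_h\big\rangle\longrightarrow p(T)I/T<0.$$
For large $M$, a projected step thus multiplies $\theta_2$ by $1+\alpha|c_M|$ and clips it to $[-1,1]$. Every $\theta_2\ne0$ reaches $\pm1$ in finitely many steps and stays there. ∎

## D. Proof of Theorem 3

Write $a_k=|\theta^k-\theta^*|$ and $b_k=\|r_{\theta^k}\|$. The projection does not increase the distance to $\theta^*$, so Theorem 1 gives
$$a_{k+1}^2\le a_k^2-2\alpha\big(\gamma b_k^2-\kappa\beta a_kb_k-\zeta a_k\big)+2\alpha^2\big(\beta^2b_k^2+\zeta^2\big).$$
Use $2\alpha\beta^2=\gamma/2$ and $2\kappa\beta a_kb_k\le\frac\gamma2b_k^2+\frac{2\kappa^2\beta^2}\gamma a_k^2$ to obtain
$$a_{k+1}^2\le a_k^2-\alpha\Big[\gamma b_k^2-\frac{2\kappa^2\beta^2}\gamma a_k^2-2\zeta a_k-\frac{\gamma\zeta^2}{2\beta^2}\Big].\tag{7}$$
Summing (7) and using $a_k\le\rho$ proves (a).

For (b), we have $\gamma b_k^2\ge\gamma\mu^2a_k^2$. Since $\gamma\le1$ and $\mu\le\beta$, the three subtracted terms satisfy
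$$\frac{2\kappa^2\beta^2}\gamma a_k^2\le\frac{\gamma\mu^2}2a_k^2,\qquad2\zeta a_k\le\frac{\gamma\mu^2}4a_k^2+\frac{4\zeta^2}{\gamma\mu^2},\qquad\frac{\gamma\zeta^2}{2\beta^2}\le\frac{\zeta^2}{2\gamma\mu^2}.$$
With $\lambda=\gamma^2\mu^2/(16\beta^2)\in(0,1)$, inequality (7) becomes
$$a_{k+1}^2\le(1-\lambda)a_k^2+\lambda\,\frac{18\zeta^2}{\gamma^2\mu^4}.$$
Iterating proves (b). ∎

## E. Proof of Theorem 4

### E.1 The Systems

Let $\mathbb B$ be the closed unit ball of $\mathbb R^q$ and $\Theta=\{1\}\times\mathbb B\times\mathbb B$. Write $\theta=(\theta_0,a,b)$ and $\theta^*=(1,a^*,b^*)$. Fix two smooth functions with values in $[0,1]$:

- $\psi$ on $\mathbb R$, with $\psi(\tau)=0$ for $\tau\le\frac18$ and $\psi(\tau)=1$ for $\tau\ge\frac14$;
- $\chi$ on $\mathbb R^q$, with $\chi(s)=1$ for $|s|\le\frac14$ and $\chi(s)=0$ for $|s|\ge\frac12$.

The state is $x=(\tau,y,u)\in\mathbb R\times\mathbb R^q\times\mathbb R^{2q+1}$, with $x_0=0$. Put
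$$s=\frac{2y}{\eta\tau}-a^*,\qquad v=(a-\theta_0a^*,\ b-\theta_0b^*),$$
and define
$$\dot\tau=\theta_0,\qquad\dot y=\frac\eta2a,\qquad\dot u=\psi(\tau)\Big(\chi(s)\,v,\ \ (1-\chi(s))\frac{s^\top(a-\theta_0a^*)}{|s|^2}\Big).$$
Here $\dot u=0$ for $\tau\le\frac18$, and its last entry is zero for $|s|\le\frac14$.

The field is smooth in $x$ and linear in $\theta$. We have $|v|^2\le3|\theta|^2$ and $|\dot u|^2\le17|v|^2$, so $|F|^2\le52\le8^2$. The true field is the constant $(1,\frac\eta2a^*,0)$. Hence $L=0$, $\gamma=1$, $\kappa=0$, and the filter is exact at $\theta^*$.

For every $\theta$, the exact solution and both filter means have $\tau=\theta_0t$ and $y=\frac\eta2at$. If $\theta_0\le\frac18$, then $u\equiv0$. If $\theta_0>0$, then $s=a/\theta_0-a^*$ is constant in time and $a-\theta_0a^*=\theta_0s$. Therefore
$$u(t)=c(t)\,\big(\chi(s)\,v,\ \theta_0(1-\chi(s))\big).\tag{8}$$
Here $c(t)$ is the integral of $\psi(\theta_0\,\cdot)$ over $[0,t]$ for the exact solution, and its trapezoidal sum for the filtering mean.

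### E.2 Proof of (a)

On $\Theta$, we have $\theta_0=1$ and $|v|=|\theta-\theta^*|\le\sqrt8$. Minimizing over $\chi$ gives
$$\chi^2|v|^2+(1-\chi)^2\ge\frac{|v|^2}{1+|v|^2}\ge\frac{|v|^2}9.$$

If $t_i\ge\frac12$, then $\psi=1$ at the grid points in $[t_i/2,t_i]$. By symmetry, these carry at least half of the trapezoidal weight, so $c(t_i)\ge\frac14$. At least $M/2$ data times satisfy $t_i\ge\frac12$, and $w_i\ge1/M$. Hence (8) gives
$$\|r_\theta\|^2\ge\frac{|\theta-\theta^*|^2}{288}.$$

Theorem 3(b) thus applies with $\mu=1/17$ and $8/\sqrt3\le\beta\le8$. Since $d\le5q$, (4) gives $\mathbb E\zeta^2\le2560\,\eta^2$. This proves (a).

### E.3 Proof of (b)

The data have means $(t_i,\frac\eta2t_ia^*,0)$. Let $\mathbb P_0$ be the law under which they instead have means $(t_i,0,0)$, while the laws of $\theta^*$ and of the method's random seed are unchanged. Under $\mathbb P_0$, the data, the seed, $a^*$ and $b^*$ are independent.

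Define a *reference run* of the method by answering its queries as if $\chi\equiv0$.

- A parameter query is answered from the map $\theta\mapsto(\theta_0t,\frac\eta2at,c(t)(0,\theta_0))$. This map does not involve $\theta^*$.
- A state query is answered from the field with $\chi\equiv0$, and by zero where that field is undefined. This field does not involve $b^*$.

In the reference run, all queried parameters and the batch of states are therefore independent of $a^*$. Its output is independent of $b^*$.

Queries with $\theta_0\le0$ or $\tau\le0$ always receive the true answer. Every other query determines a point $a/\theta_0$ or $2y/(\eta\tau)$. If $a^*$ is farther than $\frac12$ from this point, then $\chi(s)=0$ on a neighbourhood of the query. The reference answer is then the true one, including all derivatives.

A ball of radius $\frac12$ has probability at most $2^{-q}$ under the uniform law on $\mathbb B$. So the actual run differs from the reference run with probability at most $Q2^{-q}$. The $b$-component of the reference output is within $\frac12$ of $b^*$ with probability at most $2^{-q}$. For the event $A=\{|\hat\theta-\theta^*|\le\frac12\}$, we conclude that
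$$\mathbb P_0(A)\le(Q+1)2^{-q}.$$

The Gaussian likelihood ratio $Z=d\mathbb P/d\mathbb P_0$ satisfies
$$\mathbb E_0Z^2=\mathbb E\exp\Big(\frac{\eta^2|a^*|^2\sum_it_i^2}{4\sigma^2}\Big)\le\exp\Big(\frac{\eta^2M}{4\sigma^2}\Big)=e^{q/4}.$$
By Cauchy–Schwarz and $\frac12(\ln2-\frac14)>\frac15$,
$$\mathbb P(A)\le\sqrt{(Q+1)\,2^{-q}\,e^{q/4}}\le\sqrt{Q+1}\;e^{-q/5}.\qquad∎$$
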